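# Simplicity and Compositionality of Emergent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben Zion, Carmeli, Paradise and Belinkov showed that the reconstruction objective makes emergent protocols semantically consistent, and that a simple (Lipschitz) receiver can make them spatially meaningful. Both properties are much weaker than compositionality. We prove that the same two ingredients, a distance-based objective and a simple receiver, force exact compositionality. Inputs have $n$ independent attributes with $V$ values each, and messages have $L\le n$ symbols from a vocabulary of size $V$. If $V$ exceeds an absolute constant and the receiver's Lipschitz constant is at most $1-V^{-1/10}$, then in every optimal protocol each position names one fixed attribute. Near-optimal protocols are close to this form, at a linear rate that does not depend on $n$ or $L$. The threshold is asymptotically sharp: for every Lipschitz constant above $1$, long covering codes beat all compositional protocols. For two variants of the game we prove exact compositionality at every vocabulary size. The discrimination objective gives no such guarantee when its receiver is simple in the message.

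## 1 Introduction

In emergent communication (EC), a sender describes an input with a sequence of symbols, and a receiver acts on the description. A main aim of the field is to find pressures under which the resulting protocol is *compositional*, so that each part of a message refers to a part of the input. Good task performance is known not to suffice [3, 9].

Ben Zion et al. [1] asked which objectives guarantee meaningful protocols. They proved that reconstruction groups similar inputs under one message, while discrimination need not. They then introduced a **simplicity** constraint, a Lipschitz bound on the receiver. Together with a non-degeneracy condition, it ensures that inputs with close messages are closer than random inputs. Their experiments suggested a link with compositionality, and they concluded that distance-based objectives are a promising source of linguistic structure.

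We prove that this link exists, in an exact form. We work with attribute-value inputs, and allow the message to be far too short to describe all of them. The sender is an arbitrary function. The receiver is an arbitrary Lipschitz function, with no additive or modular architecture. The channel is noiseless.

For large vocabularies and Lipschitz constants slightly below $1$ or smaller, **every optimal protocol is compositional**. The sender chooses $L$ attributes, gives each one a position, and names its value there. For every Lipschitz constant above $1$, and sufficiently long messages, **no optimal protocol is compositional**.

The second statement shows where the difficulty lies. Simplicity does not merely break a tie between equally good languages. A holistic sender can make occasional deliberate mistakes and use their locations to describe further attributes. A rarer mistake carries more information, so the exchange eventually pays. We show that a simple receiver cannot collect this gain, at any scale.

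## 2 Background and related work

### 2.1 Semantic consistency and spatial meaningfulness

We use the reconstruction game and the simplicity condition of [1], with the Lipschitz constant as a free parameter. Theorem 6.1 of [1] also requires the receiver's loss to be at most a quarter of the input variance. A message about a few of many attributes cannot achieve this. We need no such condition.

### 2.2 Provable compositionality

The closest earlier result is due to Kuciński et al. [10], following Nowak and Krakauer [12]. They prove that, over a noisy channel, compositional languages are exactly the optimal *one-to-one* languages. In their theorem $n=L$ and the receiver inverts the sender, so the question is how to label a lossless code. Here the protocol may be many-to-one, and it must also choose what to transmit.

Other work promotes compositionality through training procedures [2, 11], or measures it by the descriptive simplicity of the map from sentences to meanings [4]. We know of no earlier theorem that derives exact compositionality under a bottleneck from a Lipschitz bound alone.

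### 2.3 Information encoded in the message

Channel noise appears here only as a proof device. We choose its level so that uncoded transmission is optimal, following the source–channel matching principle of Gastpar et al. [7]. The inequality behind this is the critical-temperature inequality of the mean-field Potts model [5].

We also use Marton's coupling [13], the derivative identity for erasure channels from EXIT analysis [14], and a variant of the Friedgut–Kalai–Naor theorem [6], proved by splitting coordinates in the spirit of [8]. Section 6 uses the Sudakov–Fernique inequality and the classical Jensen comparison of discrete and Gaussian processes [15].

## 3 Notation and task definitions

**Symbols and messages.** The vocabulary consists of unit vectors $\sigma_1,\dots,\sigma_V\in\mathbb R^{V-1}$ with $\langle\sigma_a,\sigma_b\rangle=-1/(V-1)$ for $a\ne b$. These are one-hot vectors, centered and rescaled. Distinct symbols have squared distance $\rho^2=2V/(V-1)\in(2,4]$. The message space is $M=\{\sigma_1,\dots,\sigma_V\}^L$, so $|m-m'|^2$ is $\rho^2$ times the Hamming distance.

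**Inputs.** The input is $X=(X_1,\dots,X_n,X_0)$, with $n\ge L$. The *attributes* $X_1,\dots,X_n$ are independent uniform symbols. The *background* $X_0$ is an independent, bounded, centered vector of any dimension such that
$$\mathbb E\exp\langle\theta,X_0\rangle\le\exp\big(|\theta|^2/(8\log V)\big)\quad\text{for all }\theta .$$
The background may be absent. It may also consist of arbitrarily many independent continuous features, each in an interval of length $1/\sqrt{\log V}$. Logarithms are natural.

**Reconstruction.** A sender $S$ is any measurable map from inputs to $M$. We also write $S$ for the random message $S(X)$. A receiver $R$ maps $M$ to the Euclidean space containing $X$. The loss is
$$\mathcal L(S,R)=\mathbb E|X-R(S)|^2 .$$

**Definition 1.** A receiver is *$\kappa$-simple* if $|R(m)-R(m')|\le\kappa|m-m'|$ for all $m,m'\in M$.

The game is invariant under rotations of the input space, so the agents are not told which coordinates form an attribute.

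## 4 Compositionality: beyond spatial meaningfulness

A *lexicon* assigns distinct attributes $\tau(1),\dots,\tau(L)$ to the positions, and a permutation $\pi_i$ of the vocabulary to each position $i$. We identify it with the linear isometry $J$ that sends $\sigma_a$ in position $i$ to $\sigma_{\pi_i(a)}$ in attribute $\tau(i)$. Thus $J^\top X$ is the message that names the chosen attributes.

**Definition 2.** A sender is *compositional* if $S=J^\top X$ almost surely, for some lexicon $J$.

Such a sender has positional disentanglement [3] equal to $1$. The expected squared distance between two inputs is then a strictly increasing affine function of the Hamming distance between their messages. Hence the sender is semantically consistent, and it is $\varepsilon_0$-spatially meaningful in the sense of [1] for every admissible $\varepsilon_0$ below the diameter of $M$.

The pair $S=J^\top X$, $R(m)=\kappa Jm$ has loss
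$$\mathcal L^*_\kappa=\mathbb E|X|^2-(2\kappa-\kappa^2)L .$$

## 5 Are simple EC systems compositional?

We ask the following question of each objective.

> *When the receiver must be simple, is every optimal protocol compositional?*

### 5.1 Reconstruction results

**Theorem 5.1** [proof in Appendices A.1–A.5]. *There are absolute constants $V_0$ and $C$ with the following property. Let $V\ge V_0$, $0<\kappa\le1-V^{-1/10}$ and $n\ge L\ge1$. For every sender $S$ and every $\kappa$-simple receiver $R$, there is a lexicon $J$ such that*
$$\sum_{i=1}^L P\big(S_i\ne(J^\top X)_i\big)\le\frac C\kappa\Big(\log V+\frac1{1-\kappa}\Big)\big(\mathcal L(S,R)-\mathcal L^*_\kappa\big).$$
*The optimal loss is $\mathcal L_\kappa^*$. A pair attains it if and only if $S=J^\top X$ almost surely and $R(m)=\kappa Jm$, for some lexicon $J$.*

The inequality covers imperfect optimization: the excess loss bounds the expected number of exceptional symbols, however long the message is.

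**Theorem 5.2** [proof in Appendix A.6]. *For every $V\ge2$ and $\kappa>1$ there is an integer $\ell$ with the following property. If $n\ge2L$, some pair with a $\kappa$-simple receiver has loss at least $\lfloor L/\ell\rfloor$ below that of every pair with a compositional sender.*

So for large $V$, the critical Lipschitz constant for guaranteed compositionality lies in $[1-V^{-1/10},1]$.

The proof of Theorem 5.1 compares $S$ with its closest lexicon and has three steps.

1. We add noise to the message at geometrically decreasing rates. The information hidden in the sender's mistakes grows only linearly with the number of scales. The receiver's ability to use it decays geometrically.
2. At the coarsest noise level, an exact information inequality applies. It forces the noisy message of a good protocol to be nearly uniform.
3. Under a nearly uniform law, simplicity forces the receiver's deviation from the lexicon to be nearly linear. Each symbol is then nearly a function of one attribute. This produces a closer lexicon, unless the deviation is already bounded in terms of the excess loss.

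### 5.2 Discrimination results

Consider the discrimination game of [1] with no background and $n\ge2$. Require the receiver to be simple in the message for each fixed list of candidates. Relabeling the inputs by any permutation, in both agents, preserves this constraint and the loss.

Identify the symbols with $\mathbb Z_V$, and take the permutation that adds another attribute to a named one. It turns a compositional sender into a non-compositional one. Hence some optimal protocol is always non-compositional. This is the symmetry argument of [10]. Reconstruction escapes it because its loss depends on the geometry of the input.

## 6 Small vocabularies

For two variants of the game we can treat every $V\ge2$. In this section there is no background.

**Theorem 6.1** [proof in Appendix A.7]. *Let $V\ge2$ and $n\ge L$. Every sender $S$ and $1$-simple receiver $u$ satisfy $\mathbb E\langle X,u(S)\rangle\le L$. Equality holds if and only if $S=J^\top X$ and $u(m)-Jm$ is constant, for some lexicon $J$.*

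**Corollary 6.2** [proof in Appendix A.7]. *Let $V\ge2$ and $n\ge L$.*

*(a) Suppose the receiver outputs a distribution $p_j$ for each attribute, represented by $\sum_ap_j(a)\sigma_a$. It is rewarded by the expected number of correctly sampled attributes. For every $0<\kappa\le1$, a sender is optimal with $\kappa$-simple receivers if and only if it is compositional.*

*(b) Suppose the loss is $\mathcal L$ and the receiver must output an actual input, as in the formal definition of [1]. For $1\le\kappa<\sqrt2$, a sender is optimal with $\kappa$-simple receivers if and only if it is compositional. For $\kappa\ge\sqrt2$ and $L\ge2$, some optimal sender is not compositional.*

## 7 Limitations

We have not computed $V_0$, and the proof would give a value far above the vocabulary sizes used in experiments. For real-valued predictions under squared loss, small vocabularies and the window $1-V^{-1/10}<\kappa\le1$ remain open.

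The attributes are independent, uniform and equally salient, and their number of values equals the vocabulary size. Some assumption linking attributes to the geometry of the input is necessary [10], but these particular ones may be stronger than needed. Our results concern optimal and near-optimal agents, and do not show that training finds them.

## 8 Conclusion

On attribute-value inputs, reconstruction with a simple receiver determines the language up to a choice of lexicon. For large vocabularies this holds almost up to Lipschitz constant $1$, beyond which holistic codes are strictly better. Simplicity, introduced in [1] to obtain spatial meaningfulness, is therefore enough to make compositionality the only optimal way to use a limited channel.

## A Proofs

In A.1–A.5, $V$ is sufficiently large and $C$ denotes absolute constants that may change between lines. We write $\|f\|^2=\mathbb E|f|^2$ and $\operatorname{mmse}(f\mid W)=\|f-\mathbb E[f\mid W]\|^2$. The symbol $\mathrm{KL}(\pi)$ denotes divergence from the uniform law.

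We use the Donsker–Varadhan inequality $\mathrm{KL}(\pi\|\nu)\ge\mathbb E_\pi f-\log\mathbb E_\nu\exp f$. We also use the following consequence of Taylor's theorem:
$$\frac{(t-1)^2}{\max(t,1)}\le2(t\log t-t+1)\qquad(t\ge0).\tag{1}$$

### A.1 Reduction

Write $R=\kappa(u+\mu)$, where the constant $\mu$ is chosen so that $\mathbb Eu(S)=0$. Then $u$ is $1$-simple. Abbreviating $u(S)$ to $u$, we have
$$\mathcal L(S,R)-\mathcal L^*_\kappa=\kappa\Delta+\kappa^2|\mu|^2,\qquad \Delta=(2-\kappa)L-2\,\mathbb E\langle X,u\rangle+\kappa\|u\|^2.\tag{2}$$

Fix a lexicon $J$ that **minimizes** $\eta=\|J^\top X-S\|^2$. The expected number of positions where $S$ and $J^\top X$ differ is $\eta/\rho^2$. Put
$$y=X-JS,\quad e=u-JS,\quad D=\|e\|^2,\quad\delta=L-\|u\|^2,\quad N=\eta+D+\delta .$$
If $S'$ is an independent copy of $S$, then $2\|u\|^2=\|u(S)-u(S')\|^2\le\|S-S'\|^2\le2L$. So $\delta\ge0$.

Since $|JS|^2=|J^\top X|^2=L$,
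$$\mathbb E\langle y,JS\rangle=-\eta/2,\qquad\mathbb E\langle e,JS\rangle=-(\delta+D)/2.\tag{3}$$
Expanding $\langle X,u\rangle=\langle JS+y,JS+e\rangle$ gives
$$\Delta=\eta+D+(1-\kappa)\delta-2\,\mathbb E\langle y,e\rangle.\tag{4}$$
Our goal is to prove $N\le C\Theta\Delta$, where $\Theta=\log V+1/(1-\kappa)$.

### A.2 Four lemmas

Let $c=\frac{(V-1)^2}{V(V-2)}\log(V-1)$.

**Lemma A.1.** *Every law $\pi$ on symbols satisfies $\mathrm{KL}(\pi)\ge c\,|\sum_a\pi_a\sigma_a|^2$. Equality holds when one symbol has mass $1-1/V$ and the others have equal mass. Moreover $\log(V-1)\le c\le\log V$. For every random variable $W$ and every subcollection $X'$ of the blocks of $X$,*
$$c\|\mathbb E[X'\mid W]\|^2\le I(X';W),\qquad c\|\mathbb E[X\mid W]\|^2+c\|\mathbb E[X_0\mid W]\|^2\le I(X;W).$$

*Proof.* The first inequality is known [5]; we include the short argument. The difference of its two sides is $\sum\pi_a\log\pi_a-\beta\sum\pi_a^2$ plus a constant, where $\beta=cV/(V-1)$.

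A minimizer is interior, and $\log\pi_a-2\beta\pi_a$ is constant on it. So it takes at most two values, and if it takes two, the larger exceeds $1/(2\beta)$. By the second-order condition, at most one coordinate exceeds $1/(2\beta)$. It therefore suffices to consider one mass $x$ and $V-1$ equal masses. The difference is then
$$g(x)=\log V+x\log x+(1-x)\log\frac{1-x}{V-1}-\frac{V\log(V-1)}{V-2}\Big(x-\frac1V\Big)^2 .$$

Direct substitution gives $g(x)=g(1-x)$ and $g(1/V)=g'(1/V)=0$. So $g$ has double zeros at $1/V$ and $1-1/V$. The function $g''=1/(x(1-x))-\text{const}$ has at most two zeros. By Rolle's theorem they lie strictly between these points, and $g$ has no further zeros. Hence $g\ge0$. A point mass gives $c\le\log V$, and the lower bound on $c$ is immediate.

Applying the inequality to posteriors gives $c\|\mathbb E[X_j\mid W]\|^2\le I(X_j;W)$ for $j\ge1$. Donsker–Varadhan and the assumption on the background give $2\log V\,\|\mathbb E[X_0\mid W]\|^2\le I(X_0;W)$. Finally, mutual information is superadditive over independent blocks. ∎

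The next lemma is the only further use of simplicity.

**Lemma A.2.** *For every random variable $W$ and every real $\lambda$,*
$$\operatorname{mmse}(e\mid W)\le(1-\lambda)(\delta+D)+2\sqrt D\,\big\|\mathbb E[\mathbb E[S\mid W]\mid S]-\lambda S\big\| .$$

*Proof.* Apply simplicity to two conditionally independent copies of $S$ given $W$. This gives $\operatorname{mmse}(u\mid W)\le\operatorname{mmse}(JS\mid W)$. Expanding $u=JS+e$ yields
$$\operatorname{mmse}(e\mid W)\le-2\,\mathbb E\big\langle J(S-\mathbb E[S\mid W]),e\big\rangle .$$
Since $e$ is a function of $S$, we may condition the first argument on $S$. Now use (3) and Cauchy–Schwarz. ∎

**Auxiliary noise.** Let $0<q\le1/2$ and $0<\varepsilon\le q^2$. Obtain $\tilde Y$ from $S$ by replacing each symbol, independently with probability $\varepsilon$, by a uniform symbol. Obtain $Y=Y^{q,\varepsilon}$ from $\tilde Y$ by erasing each position to the zero vector, independently with probability $q$. Put
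$$r=1-\varepsilon,\qquad p=1-q,\qquad\lambda=pr^2,\qquad\zeta=\mathbb E[S\mid Y]-rY .$$
Then $\mathbb E[Y\mid S]=prS$, and therefore
$$\mathbb E[\mathbb E[S\mid Y]\mid S]=\lambda S+\mathbb E[\zeta\mid S].\tag{5}$$

Let $\nu$ be the product law that $Y$ would have if $S$ were uniform. Let $K(q,\varepsilon)$ be the divergence of the law of $Y$ from $\nu$. This divergence is defined for all $q\in[0,1]$, and is nonincreasing in $q$.

**Lemma A.3.** *We have $\|\zeta\|^2\le CK(q/2,\varepsilon)$ and $\|\mathbb E[\zeta\mid S]\|^2\le CqK(q/2,\varepsilon)$.*

*Proof.* Let $\pi_i$ be the law of $\tilde Y_i$ given $Y_{-i}$, and let $\Gamma(q)=\sum_i\mathbb E\,\mathrm{KL}(\pi_i)$. If $A$ is the random set of unerased positions, then
$$K(q,\varepsilon)=\mathbb E_A\big[|A|\log V-H(\tilde Y_A)\big].$$
Differentiating gives $-\partial_qK=\Gamma$. Since conditioning reduces entropy, $\Gamma$ is nonincreasing. Hence $q\Gamma(q)\le2K(q/2,\varepsilon)$.

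Put $m_i=\mathbb E[S_i\mid Y_{-i}]$. The mean of $\pi_i$ is $rm_i$, so $|m_i|^2\le C\,\mathrm{KL}(\pi_i)$. Split $\zeta=\zeta^{\rm er}+\zeta^{\rm un}$ according to whether a position is erased.

At an erased position, $\zeta_i=m_i$. The erasure of $i$ is independent of $(S,Y_{-i})$, so
$$\|\zeta^{\rm er}\|^2\le Cq\Gamma,\qquad\|\mathbb E[\zeta^{\rm er}\mid S]\|^2\le Cq^2\Gamma .$$

At an unerased position, condition on $Y_{-i}$ and put $t_a=V\pi_i(a)\ge\varepsilon$. Given $Y_i=\sigma_a$, the symbol was replaced with probability $\varepsilon/t_a$. Thus
$$\zeta_i=\varepsilon(1-1/t_a)\sigma_a+(\varepsilon/t_a)m_i .$$
Using $\varepsilon/t_a\le1/\max(t_a,1)$ and (1), the conditional mean of $|\zeta_i|^2$ is at most
$$\frac{2\varepsilon^2}V\sum_a\frac{(t_a-1)^2+|m_i|^2}{t_a}\le C\varepsilon\,\mathrm{KL}(\pi_i).$$
So $\|\zeta^{\rm un}\|^2\le Cq^2\Gamma$, and both claims follow. ∎

**Lemma A.4.** *We have $K(0,\varepsilon)\le\eta\log(V/\varepsilon)$ and $\|\mathbb E[y\mid Y]\|^2\le\eta+\eta\log(V/\varepsilon)/c$.*

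*Proof.* Let $X'$ collect the blocks not named by $J$, including $X_0$. Let $Q_m$ be the law of $\tilde Y$ given $S=m$. Given $X'$, the message $J^\top X$ is uniform, so $\mathbb E[Q_{J^\top X}\mid X']$ is uniform. By joint convexity of divergence,
$$K(0,\varepsilon)+I(X';\tilde Y)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde Y\mid X')\big)\le\mathbb E\,\mathrm{KL}(Q_S\|Q_{J^\top X})\le\eta\log(V/\varepsilon).$$
The last step holds because each differing position contributes at most $\log(V/\varepsilon)$.

The named blocks of $y$ have squared norm $\eta$, and its other blocks equal $X'$. Apply Lemma A.1 to $X'$. ∎

### A.3 Rare mistakes do not pay

From now on, fix
$$h=(V-1)^{-1/2},\qquad\varepsilon=h^2,\qquad\omega=(h\log V)^{1/4}.$$

**Proposition A.5.** *There is an absolute constant $C_1$ such that the following holds with $B=\Delta+C_1\omega N$. For $q\in\{h,2h\}$, let $Y=Y^{q,\varepsilon}$ and put*
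$$z=\mathbb E[X\mid Y]-rJY,\qquad s=\lambda L-\|\mathbb E[X\mid Y]\|^2 .$$
*Then*
$$\|z\|^2=\lambda\eta-s,\qquad s\ge K(q,\varepsilon)/c+\|\mathbb E[X_0\mid Y]\|^2,\tag{6}$$
$$s+\|z-e\|^2+(1-\kappa)\delta\le B.\tag{7}$$

*Proof.* The identity in (6) follows from $\mathbb E\langle X,rJY\rangle=\lambda(L-\eta/2)$ and $\|rJY\|^2=\lambda L$.

Our choice of $\varepsilon$ makes the law of $\tilde Y_i$ given $S_i$ an equality case of Lemma A.1. Its divergence from uniform is $cr^2$. Therefore
$$I(X;Y)=I(S;Y)=c\lambda L-K(q,\varepsilon).$$
Lemma A.1 now gives the inequality in (6).

For (7), let $Y^{(k)}$ have parameters $q_k=2^{-k}q$ and $\varepsilon_k=4^{-k}\varepsilon$, and let $\zeta^{(k)}$ and $\lambda_k$ be the associated quantities. Note that $\log(V/\varepsilon_k)\le2(1+k)\log V$. Lemmas A.3 and A.4 give
$$\|\mathbb E[y\mid Y^{(k)}]\|^2\le C(1+k)N,\qquad\|\mathbb E[\zeta^{(k)}\mid S]\|^2\le C(1+k)2^{-k}\omega^4N.\tag{8}$$
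Since $1-\lambda_k\le3q_k$, Lemma A.2 and (5) give
$$\operatorname{mmse}(e\mid Y^{(k)})\le C\sqrt{1+k}\;2^{-k/2}\omega^2N.\tag{9}$$

Put $a_k=\mathbb E\langle\mathbb E[y\mid Y^{(k)}],e\rangle$. We can generate $Y^{(k)}$ from $Y^{(k+1)}$ by further replacements and erasures. Under this coupling,
$$a_{k+1}-a_k=\mathbb E\big\langle\mathbb E[y\mid Y^{(k+1)}],\,e-\mathbb E[e\mid Y^{(k)}]\big\rangle .$$
By (8), (9) and Cauchy–Schwarz, $|a_{k+1}-a_k|\le C(1+k)2^{-k/4}\omega N$.

As $k\to\infty$, $P(Y^{(k)}=S)\to1$. The alphabets are finite and $y,e$ are bounded, so $a_k\to\mathbb E\langle y,e\rangle$. Summing the increments gives $\mathbb E\langle y,e\rangle\le a_0+C\omega N$.

Finally, $\mathbb E[y\mid Y]=z-J\zeta$, and $|\mathbb E\langle J\zeta,e\rangle|\le C\omega^2N$ by (8). Hence
$$\mathbb E\langle y,e\rangle\le\mathbb E\langle z,e\rangle+C\omega N .$$
Substitute this into (4), and use $\eta\ge\|z\|^2+s$. ∎

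Write $K=K(h,\varepsilon)$. The case $q=h$ gives $K\le B\log V$. Define
$$\mathcal E=hN+\delta+B\log V+\sqrt{NB\log V}.$$

### A.4 Each symbol is nearly linear in the attributes

Let $X^\circ=(X_1,\dots,X_n)$. Let $\Lambda_i$ be the squared $L^2$ distance from $S_i$ to the linear functions of $X^\circ$, and put $\Lambda=\sum_i\Lambda_i$.

**Proposition A.6.** *We have $\Lambda\le C\mathcal E$.*

*Proof.* Use $Y$, $z$, $p$ and $\lambda$ for $q=2h$. Then $K(2h,\varepsilon)\le K$, and $\|\zeta\|^2\le CK$ by Lemma A.3. Write $f\approx g$ for $\|f-g\|\le C\sqrt K$.

*Step 1: coupling with a product law.* Let $\mu_i$ be the law of $Y_i$ given $Y_{<i}$. Let $t_i$ be its density with respect to the marginal $\nu_i$ of $\nu$. Given $Y$, draw the variables $Y_i^*$ independently, each from the maximal coupling of $\mu_i$ with $\nu_i$. This is Marton's construction [13].

Conditionally on $(Y_{<i},Y^*_{<i})$, the variable $Y_i^*$ has law $\nu_i$. Thus $Y^*\sim\nu$, and $Y^*_{>i}$ is independent of $(Y_{\le i},Y^*_{\le i})$. Consequently,
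$$P(Y_i^*\ne Y_i\mid Y)=\big(1-1/t_i(Y_i)\big)_+,\qquad P(Y_i^*\ne Y_i\mid Y_{<i},Y^*)=\big(1-t_i(Y_i^*)\big)_+ .$$
By (1), the mean squares of these two quantities sum to at most $2\,\mathbb E\,\mathrm{KL}(\mu_i\|\nu_i)$. Jensen's inequality and the chain rule give
$$\mathbb E[Y^*\mid Y]\approx Y,\qquad\mathbb E[Y\mid Y^*]\approx Y^*.\tag{10}$$
Since $t_i(0)=1$, the vectors $Y$ and $Y^*$ have the same erased positions.

*Step 2: $e$ is nearly linear in $Y^*$.* Let $A$ be an independent uniformly random set of positions. Let $W=(A,Y^*_A)$, where $Y^*_A$ is padded with zeros. Condition successively along the Markov chain $S\to Y\to Y^*\to W$ and back, using (10):
$$\mathbb E[S\mid Y^*]\approx rY^*,\qquad\mathbb E[S\mid W]\approx rY_A^*,\qquad\mathbb E[\mathbb E[S\mid W]\mid S]\approx\tfrac\lambda2S .$$
Lemma A.2 gives
$$D-\|\mathbb E[e\mid W]\|^2\le(1-\lambda/2)(\delta+D)+C\sqrt{KD}.\tag{11}$$

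Let $w_k$ be the squared norm of the degree-$k$ part of $\mathbb E[e\mid Y^*]$, in the Hoeffding decomposition for the product law $\nu$. Then $\sum_k w_k\le D$ and
$$\|\mathbb E[e\mid W]\|^2=\sum_k2^{-k}w_k\le w_0+\frac{w_1}2+\frac{D-w_1}4 .$$
Also $w_0=|\mathbb ES|^2\le CK$, because $\mathbb E[S\mid Y^*]\approx rY^*$. Since $1-\lambda\le Ch$, inequality (11) yields $w_1\ge D-C\mathcal E$.

The event $Y_i^*=0$ is independent of $S$, so $\mathbb E[e\mid Y_i^*]-\mathbb Ee$ vanishes on it. Every mean-zero function of a uniform symbol is linear in that symbol. Hence $w_1=\|\Pi e\|^2$, where $\Pi$ is the orthogonal projection onto linear functions of $Y^*$.

*Step 3: passing from $e$ to $z$.* By (6) and (7),
$$\|\Pi z\|^2\ge w_1-2\sqrt{DB},\qquad D\ge\lambda\eta-B-2\sqrt{\eta B}.$$
The background block of $z$ is $\mathbb E[X_0\mid Y]$, whose squared norm is at most $B$. So the attribute part $z^\circ$ of $z$ satisfies
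$$\|\Pi z^\circ\|^2\ge\eta-C\mathcal E.\tag{12}$$

*Step 4: computing $\Pi z^\circ$.* For a matrix $G$, put $\|G\|_*^2=(V-1)\|G\|_F^2$. We have
$$\mathbb E[X^\circ X^{\circ\top}]=\frac I{V-1},\qquad\mathbb E[Y^*Y^{*\top}]=\frac{pI}{V-1}.$$
Thus $\|\Pi f\|^2=\|\mathbb E[fY^{*\top}]\|_*^2/p$ for every $f$. By Bessel's inequality, both $\|\mathbb E[fY^{*\top}]\|_*$ and $\|\mathbb E[X^\circ f^\top]\|_*$ are at most $\|f\|$.

Using (10), up to errors of $\|\cdot\|_*$-norm at most $C\sqrt K$, we may make two replacements:

- $\mathbb E[X^\circ Y^{*\top}]$ by $\mathbb E[X^\circ Y^\top]=pr\,\mathbb E[X^\circ S^\top]$;
- $\mathbb E[YY^{*\top}]$ by $pI/(V-1)$.

Since $\mathbb E[z^\circ Y^{*\top}]=\mathbb E[X^\circ Y^{*\top}]-rJ\,\mathbb E[YY^{*\top}]$, it follows that
$$\|\Pi z^\circ\|\le\Big\|\mathbb E[X^\circ S^\top]-\frac J{V-1}\Big\|_*+C\sqrt K .$$
The square of the first term on the right is
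$$(L-\Lambda)-2(L-\eta/2)+L=\eta-\Lambda .$$
Therefore $\|\Pi z^\circ\|^2\le\eta-\Lambda+C\mathcal E$. Comparing with (12) proves the proposition. ∎

### A.5 Recovering a lexicon

**Lemma A.7.** *For each position $i$ there are an attribute $\tau(i)$ and a map $\varphi_i$ from symbols to symbols such that $P(S_i\ne\varphi_i(X_{\tau(i)}))\le C\Lambda_i$.*

*Proof.* We may assume that $\Lambda_i$ is below a small absolute constant. Write $f=S_i$, and let $F=\sum_{j=1}^nF_j(X_j)$ be its linear projection. Then $\|F\|^2=1-\Lambda_i$.

Choose an inclusion-minimal set $A$ of attributes such that $F_A=\sum_{j\in A}F_j$ has $\|F_A\|^2\ge1/3$. Write the input as $(a,b)$, where $a=X_A$ and $b$ consists of all other blocks. Let $a',b'$ be independent copies.

The sum
$$f(a,b)-f(a,b')-f(a',b)+f(a',b')$$
has mean square at most $16\Lambda_i$, because the same sum for $F$ vanishes. If $f(a,b)$ differs from both $f(a,b')$ and $f(a',b)$, the inner product of this sum with $f(a,b)$ exceeds $1$. That event therefore has probability at most $16\Lambda_i$.

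Call $b$ *bad* if $f(\cdot,b)$ takes some value with probability above $0.99$. For bad $b$, the variance of $f(\cdot,b)$ is at most $0.04$, while that of $F(\cdot,b)$ is at least $1/3$. Then $\mathbb E_a|f-F|^2\ge1/8$. So bad $b$ have probability at most $8\Lambda_i$.

For every other $b$, and any $a$, we have $P_{a'}(f(a',b)\ne f(a,b))\ge0.01$. It follows that
$$P\big(f(a,b)\ne f(a,b')\big)\le8\Lambda_i+1600\Lambda_i.\tag{13}$$

Hence $\|F-F_A\|^2\le\operatorname{mmse}(f\mid a)\le C\Lambda_i$, and so $\|F_A\|^2\ge2/3$. By minimality, every $j\in A$ has $\|F_j\|^2>1/3$. By minimality again, $A$ is a singleton. Fixing the best value of $b'$ in (13) defines $\varphi_i$. ∎

**Lemma A.8.** *We have $\eta\le C(\Lambda+K)$.*

*Proof.* We turn $\tau$ and the maps $\varphi_i$ into a lexicon. Let $\alpha_i=P(S_i\ne\varphi_i(X_{\tau(i)}))$. Divergence from a product law is superadditive over disjoint sets of coordinates. So for disjoint sets $P_1,P_2,\dots$ of at most two positions each,
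$$\sum_k\mathrm{KL}\big(\mathrm{law}(\tilde Y_{P_k})\big)\le K/(1-h)^2.\tag{14}$$

*Making the maps bijective.* Suppose $\varphi_i$ misses a fraction $\beta_i$ of the symbols. Then $\tilde Y_i$ lies in the missed set with probability at most $\alpha_i+\varepsilon\beta_i$. Donsker–Varadhan, applied to minus the indicator of that set, gives
$$\mathrm{KL}(\mathrm{law}(\tilde Y_i))\ge\beta_i/2-\alpha_i .$$
Changing $\varphi_i$ on a fraction $\beta_i$ of its arguments makes it a permutation. By (14), the new error probabilities satisfy $\sum_i\alpha_i'\le C(\Lambda+K)$.

*Making the attributes distinct.* Choose a maximal family of disjoint pairs $\{i,i'\}$ with $\tau(i)=\tau(i')$. For such a pair, the event $\varphi_i^{-1}(\tilde Y_i)=\varphi_{i'}^{-1}(\tilde Y_{i'})$ has probability at least $1-2\varepsilon-\alpha_i'-\alpha_{i'}'$. Under the uniform law it has probability $1/V$.

Donsker–Varadhan, applied to its indicator, shows that the pair has divergence at least $1/2-\alpha_i'-\alpha'_{i'}$. By (14), there are at most $C(\Lambda+K)$ pairs. Reassign the positions in these pairs so that $\tau$ becomes injective, which is possible because $n\ge L$.

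The resulting lexicon disagrees with $S$ in at most $C(\Lambda+K)$ positions on average. The claim follows from the minimality of $J$. ∎

**Proof of Theorem 5.1.** Proposition A.6 and Lemma A.8 give $\eta\le C\mathcal E$. By (6) and (7), $D\le2\eta+2B$. Thus
$$N\le C\big(hN+\delta+B\log V+\sqrt{NB\log V}\big).$$
For large $V$ we absorb the first term, and we absorb the last one by the arithmetic–geometric mean inequality. Since $\delta\le B/(1-\kappa)$, this gives
$$N\le C\Theta B=C\Theta(\Delta+C_1\omega N).$$

Now $\Theta\le\log V+V^{1/10}$, while $\omega=O(V^{-1/8}(\log V)^{1/4})$. So $\Theta\omega\to0$, uniformly in $\kappa$, $n$ and $L$. For $V\ge V_0$ we obtain $N\le C\Theta\Delta$.

Together with (2), this proves the stated inequality, and shows that $\mathcal L\ge\mathcal L_\kappa^*$. Equality forces $\mu=0$ and $\eta=D=0$. Then $S=J^\top X$, every message occurs, and $R(m)=\kappa Jm$. The converse was computed in Section 4. ∎

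### A.6 Proof of Theorem 5.2

The construction is the usual syndrome encoding of a covering code, read by the receiver at low amplitude. Identify the symbols with $\mathbb Z_V$. Choose $k\ge5$ with $1+25/k\le\kappa^2$, and put $\ell=V^k$ and $t=5/k$.

Consider a block of $\ell$ positions, indexed by $v\in\mathbb Z_V^k$. Assign to it $\ell$ *main* attributes and $k$ *extra* attributes. Define the syndrome of a block message as
$$\operatorname{syn}(m)=\sum_vm_v\,v\in\mathbb Z_V^k .$$

The sender copies the main attributes and then adds $1$ in a single position $v$. This changes the syndrome by $v$, so the sender can make the syndrome equal to the extra attributes.

The receiver outputs the received symbols on the main attributes. On the extra attributes it outputs $t$ times the symbol vectors of the syndrome. For distinct block messages, the squared change in its output is at most
$$|m-m'|^2+kt^2\rho^2\le(1+25/k)|m-m'|^2\le\kappa^2|m-m'|^2 .$$
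Relative to predicting zero, the block reduces the loss by
$$\ell-\rho^2+k(2t-t^2)\ge\ell-4+5=\ell+1 .$$

Use $\lfloor L/\ell\rfloor$ such blocks on disjoint attributes, and copy one further attribute in each remaining position. There are enough attributes because $n\ge2L$. The receiver is $\kappa$-simple, and the total reduction is at least $L+\lfloor L/\ell\rfloor$. A compositional sender permits a reduction of at most $L$, whatever the receiver. ∎

### A.7 Proofs for small vocabularies

**Proof of Theorem 6.1.** Let $G=(G_1,\dots,G_n)$ have independent standard Gaussian blocks in $\mathbb R^{V-1}$. Realize $X_j$ as the symbol maximizing $\langle G_j,\sigma_a\rangle$. By symmetry, $\mathbb E[G\mid X]=\gamma X$, where $\gamma=\mathbb E\max_a\langle G_1,\sigma_a\rangle>0$.

The Sudakov–Fernique inequality states that, for centered Gaussian processes on a finite set, smaller increment variances give a smaller expected maximum. With $G'$ a standard Gaussian vector in the space of messages, it yields
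$$\gamma\,\mathbb E\langle X,u(S)\rangle=\mathbb E\langle G,u(S)\rangle\le\mathbb E\max_m\langle G,u(m)\rangle\le\mathbb E\max_m\langle G',m\rangle=\gamma L .$$

Suppose equality holds, and put $U(x)=u(S(x))$. Then $U(x)$ maximizes $\langle g,\cdot\rangle$ over $u(M)$ for every $g$ in the closed cone of vectors that produce $x$.

If $x$ and $x'$ differ in one attribute, their cones share a facet with normal $x-x'$. Hence $U(x)-U(x')$ is a multiple of $x-x'$. So the block $U_j$ depends only on $x_j$. When $V\ge3$, summing differences around triangles of symbols shows that the multiple is the same for all pairs of values. Thus, for every $V\ge2$,
$$U_j(x)=\lambda_jx_j+\text{const}$$
for some scalars $\lambda_j$.

These scalars satisfy three constraints:

- Equality gives $\sum_j\lambda_j=L$.
- At most $L$ of them are nonzero, since $U$ takes at most $V^L$ values.
- Simplicity, applied to two inputs that differ in every attribute, gives $\sum_j\lambda_j^2\le L$.

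By Cauchy–Schwarz, exactly $L$ of the $\lambda_j$ equal $1$, and the rest vanish.

Therefore $u$ is injective and, up to translation, is a distance-nonincreasing bijection from $M$ to the values of these $L$ attributes. Summing distances over all pairs shows that it is an isometry. Isometries of the Hamming space permute the positions and permute the symbols within each position. So $u(m)=Jm+\text{const}$ and $S=J^\top X$. The converse is immediate. ∎

**Proof of Corollary 6.2.** (a) The reward is $n/V+(1-1/V)\,\mathbb E\langle X,R(S)\rangle$. Apply Theorem 6.1 to $R/\kappa$. The bound is attained by $R(m)=\kappa Jm$, which is a valid output for $\kappa\le1$.

(b) Here the loss equals $2n-2\,\mathbb E\langle X,R(S)\rangle$. If $\kappa<\sqrt2$, changing one symbol changes at most one output attribute. By the triangle inequality for Hamming distance, $R$ is then $1$-simple. Theorem 6.1 applies, and its bound is attained by fixing arbitrary values on the unnamed attributes.

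If $\kappa\ge\sqrt2$, consider the sender $(x_1,x_1+x_2,x_3,\dots,x_L)$, with addition in $\mathbb Z_V$. The receiver that inverts it, and fixes the other attributes, is $\sqrt2$-simple. Its loss is $2n-2L$, which is the best loss of any compositional sender. So either this non-compositional sender is optimal, or no compositional sender is. ∎
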